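# Subsumption with Negation and Homogeneous States over Dense Time Is Decidable but Not Multiply Recursive

Claude

*Autonomous unpublished manuscript*

## Abstract

The interval Description Logic $\mathcal{TL}\text{-}\mathcal{ALCF}$ of Artale and Franconi describes actions and plans by temporal networks of world states. Their homogeneity operator $\nabla$ says that a state holds on every subinterval of an interval. This paper asks what subsumption costs when states can be both negated and declared homogeneous. Time is linear, dense and unbounded, and there is no TBox. The operator applies to states only: no temporal quantifier occurs below it, and no role or time-dependent feature above it. Without $\nabla$, subsumption is shown to be PSPACE-complete. With $\nabla$, it is shown to be decidable but hyper-Ackermann-hard, so that no algorithm runs in primitive recursive, or even multiply recursive, time. The lower bound needs no roles, features or disjunction. No matching upper bound is obtained.

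## 1. Introduction

Artale and Franconi (1998) represent an action by the states that hold around it, on intervals related by Allen's relations. They exclude universal quantification over intervals, which leads to the undecidable logic of Halpern and Shoham (1991). Their basic language $\mathcal{TL}\text{-}\mathcal{F}$ is then extended in two separate directions. One describes states in the propositionally complete logic $\mathcal{ALCF}$. The other adds the operator $\nabla$: a block that lies on the table during an interval does so during each part of it. For $\mathcal{TL}\text{-}\mathcal{F}$ with $\nabla$ applied to non-temporal concepts, they report an algorithm whose conjectured completeness would give decidability (Artale, Bettini, & Franconi, 1994).

An ordinary action description needs both extensions, since a gun is loaded throughout one interval and not loaded throughout another. The cost of combining them does not seem to have been studied. Each ingredient is cheap. Satisfiability in $\mathcal{TL}\text{-}\mathcal{ALCF}$ is PSPACE-complete (Artale & Lutz, 2004), and so is the modal logic of subintervals over dense time (Bresolin, Goranko, Montanari, & Sala, 2010).

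The combination behaves very differently. Over dense time, with $\nabla$ restricted to states and without a TBox, subsumption is **decidable** (Theorem 4.12) and **hyper-Ackermann-hard** (Theorem 5.4). The first result includes the decidability conjectured for $\mathcal{TL}\text{-}\mathcal{F}$, although it says nothing about the particular algorithm proposed there.

Both results come from an equivalent first-order problem. This is satisfiability, over linear orders, of universal sentences with unary and binary predicates that may also test whether *some subinterval satisfies a given predicate*. Every satisfiable sentence of this kind is shown to have a model presented by finite automata. The proof gives no bound on the size of the automata, so the exact complexity remains open.

Section 2 defines the language, and Section 3 separates its temporal part from $\mathcal{ALCF}$. Section 4 gives the decision procedure and Section 5 the lower bound. Section 6 discusses earlier work.

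## 2. The Temporal Language $\mathcal{TL}\text{-}\mathcal{ALCF}^{\nabla}$

### 2.1 Syntax

The syntax is given in Figure 1. Here $E$ is any $\mathcal{ALCF}$ concept, possibly with parametric features $\star g$. The list $\overline{Tc}$ consists of Allen constraints on the variables $\overline X$ and the reference interval $\sharp$. Concepts have no free temporal variable other than $\sharp$, and acyclic definitions are assumed to have been expanded.

$$
\begin{aligned}
C,D\ &\to\ Q \mid C\sqcap D\mid C\sqcup D\mid C@X\mid C[Y]@X\mid \Diamond(\overline X)\,\overline{Tc}.\,C &&\text{(concepts)}\\
Q,Q'\ &\to\ E\mid \neg Q\mid Q\sqcap Q'\mid \nabla Q &&\text{(states)}
\end{aligned}
$$

Figure 1: Syntax rules for $\mathcal{TL}\text{-}\mathcal{ALCF}^{\nabla}$.

The language contains $\mathcal{TL}\text{-}\mathcal{ALCF}$, $\mathcal{TLU}\text{-}\mathcal{FU}$ and the *simple homogeneous concepts* $\nabla E$ of Artale and Franconi. Their examples also use $\star g:\nabla E$, which is equivalent to $\nabla(\star g:E)$.

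### 2.2 Semantics

Time is a dense linear order without endpoints, and an interval is a pair $[x,y]$ with $x<y$. An interpretation assigns to every interval an $\mathcal{ALCF}$ interpretation over one fixed domain. Parametric features have the same meaning at all intervals.

The concept $C@X$ evaluates $C$ at $X$. The quantifier $\Diamond$ asks for intervals satisfying its constraints, where $\sharp$ is the interval of evaluation. The substitutive qualifier $C[Y]@X$ identifies an inner variable with an outer one. An individual satisfies $\nabla Q$ at $[x,y]$ if it satisfies $Q$ at every $[u,v]$ with $x\le u<v\le y$. Finally, $C\sqsubseteq D$ means that $C^{\mathcal I}_t\subseteq D^{\mathcal I}_t$ for every such time order, interpretation $\mathcal I$ and interval $t$.

The statement $a\in C^{\mathcal I}_t$ therefore unfolds, in polynomial time, into an existential formula about endpoints. Its atoms are order comparisons and statements that the same individual $a$ satisfies a state at an interval.

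### 2.3 A Clarifying Example

The subsumption

$$\Diamond(x\,y\,z)(x\ \mathsf m\ y)(y\ \mathsf m\ z).(A@x\sqcap\neg A@z)\ \sqsubseteq\ \Diamond(u\,v)(u\ \mathsf m\ v).(A@u\sqcap\neg A@v)$$

holds by a case distinction on whether $A$ is true at $y$. No single mapping between the two networks witnesses it. The mapping criterion of Artale and Franconi (1998, Theorem 7.11) is thus incomplete, and it is not used below. Instead, the subsumer is treated as a pattern that a countermodel must avoid everywhere on the time line.

## 3. Separating the Temporal Part

### 3.1 Profiles

Let $E_1,\dots,E_n$ be the maximal $\mathcal{ALCF}$ subconcepts of $C$ and $D$. A *profile* is a conjunction containing, for each $i$, either $E_i$ or $\neg E_i$. Given a set $\Theta$ of profiles, give each member private copies of all concept names, roles and non-parametric features. Call $\Theta$ *compatible* if the conjunction of the renamed profiles is satisfiable. This is an $\mathcal{ALCF}$ satisfiability test, a PSPACE-complete problem (Hollunder & Nutt, 1990). The renaming technique is that of Baader, Ghilardi and Lutz (2012).

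**Lemma 3.1 (Compatibility)** *An assignment of profiles to intervals is realized by an individual in some interpretation iff its range is compatible.*

*Proof.* Given an interpretation, choose an interval for each profile in the range, and interpret the private symbols of that profile as at that interval. Conversely, given a model of the conjunction, interpret the symbols at each interval as the private copies belonging to its profile. □

**Proposition 3.2 (Subsumption without homogeneity)** *Subsumption between $\nabla$-free concepts is PSPACE-complete.*

*Proof.* Hardness is inherited from $\mathcal{ALCF}$. Non-subsumption asks for $k$ time points satisfying a universal formula with $p\ge2$ variables, where $k$ and $p$ are polynomial. These points divide the line into at most $2k+1$ regions, namely the points themselves and the gaps.

By Ramsey's theorem, a countermodel has $p$ points in each gap such that, among these and the $k$ given points, the profile of an interval depends only on the regions of its ends. Assign profiles to all intervals by the resulting table. The universal formula remains true, and the range remains compatible. Such a table has polynomial size. It can be guessed, tested for compatibility, and tested against all arrangements of $p$ points in polynomial space. □

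This argument fails in the presence of $\nabla$. To refute $\Diamond x\,(x\ \mathsf d\ \sharp).(\nabla A\sqcup\nabla\neg A)@x$, both $A$ and $\neg A$ must occur inside every subinterval of $\sharp$.

### 3.2 Normal Form

From now on, a *structure* is a nonempty linear order with finitely many unary and binary predicates. These include binary predicates $W_l$ and $P_l$ for each $l$ in a finite set of *kinds*. An *$l$-edge* is a pair $u<v$ satisfying $W_l$. A pair $(u,v)$ is *inside* $(x,y)$ if $x\le u$ and $v\le y$, and *properly inside* if the two pairs also differ. The *content* of a structure is the set of kinds that have an edge.

**Definition 3.3 (Specification)** *A structure is* coherent *if $P_l(x,y)$ holds exactly when some $l$-edge is inside $(x,y)$. A* specification *consists of a universal sentence $\Phi$ and a nonempty set of* required *kinds. Its* models *are the coherent structures that satisfy $\Phi$ and whose content includes the required kinds.*

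**Proposition 3.4 (From concepts to specifications)** *From $C$ and $D$ one can compute finitely many specifications such that $C\not\sqsubseteq D$ iff one of them has a model.*

*Proof.* There is one specification for each compatible $\Theta$. Binary predicates record the profile of each pair $x<y$, and $\Phi$ says that this profile belongs to $\Theta$. For each subconcept $\nabla Q$ introduce a kind $l$, read $\nabla Q$ as $\neg P_l$, and let $\Phi$ say that the $l$-edges are the intervals at which $Q$ fails. In coherent structures, every state is then expressed without quantifiers.

Non-subsumption now asks for intervals $t_0,\dots,t_k$ satisfying a universal formula $\psi$. Add the following kinds, with the stated universal conditions:

- a required kind for each $t_i$, such that $\psi$ holds for every choice of one edge of each of these kinds;
- a required *outer* kind, whose edges extend beyond all those edges at both ends;
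- two kinds with no common edge, whose predicates $P_l$ hold of all pairs $x<y$.

Given a countermodel, the time order with its profiles can be taken to be $\mathbb Q$, by the Löwenheim–Skolem theorem. Give each required kind a single edge. Divide all intervals between the last two kinds according to whether their left end is dyadic. The result is a model.

Conversely, a model is dense, because every interval has two distinct edges inside it. The points strictly between the ends of an outer edge form a coherent dense structure without endpoints, in which $\psi$ is still satisfied. Lemma 3.1 turns this structure into a countermodel. □

Call a concept *plain* if it uses only conjunction, $@$, $\Diamond$ with basic Allen relations, and states $A$, $\neg A$ and $\nabla A$, where $A$ is a concept name.

**Proposition 3.5 (From specifications to concepts)** *From a specification one can compute, in elementary time, plain concepts $C,D$ such that $C\not\sqsubseteq D$ iff the specification has a model.*

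*Proof.* Encode a structure on a set of interior points of $\sharp=[s,e]$ as follows. Concept names at $[x,e]$ record whether $x$ is in the domain, and the atomic facts about $x$. Concept names at $[x,y]$ record the atomic facts about $x<y$. In particular, a name $A_l$ records that $W_l(x,y)$ is false.

A *pattern* says that there are points $s<x_1<\dots<x_p<e$ with prescribed states at the intervals $[x_i,x_j]$ and $[x_i,e]$. It is written as a concept by listing the basic relations among these intervals and $\sharp$. Let $D_1,\dots,D_k$ be the patterns describing the following defects:

- a tuple of domain points, with all its atomic facts, that violates $\Phi$, or the implication $P_l(x,y)\to x<y$, or the implication from an $l$-edge inside $(x,y)$ to $P_l(x,y)$;
- an interval $[x,y]$ satisfying $\neg A_l$ with an end outside the domain;
- domain points $x<y$ such that $P_l(x,y)$ is recorded and $[x,y]$ satisfies $\nabla A_l$.

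An encoding without defects describes a coherent structure satisfying $\Phi$. Every countable such structure has an encoding without defects over $\mathbb Q$. The truth of a pattern at an interval depends only on its subintervals. Moreover, all the $D_i$ can be made true at one interval by placing their points in disjoint parts of it.

Let $C$ say the following, where $\mathit{Zone}$ is a new name. There are consecutively meeting intervals $y_{1-k},\dots,y_{k-1}$ satisfying $\mathit{Zone}$, with $y_0=\sharp$. Every $y_i$ with $i\ne0$ satisfies $D_1\sqcap\dots\sqcap D_k$. For each required $l$, some interval during $\sharp$ satisfies $\neg A_l$. Let $D$ say that there are consecutively meeting intervals $z_1,\dots,z_k$ such that $z_i$ satisfies $\mathit{Zone}\sqcap D_i$.

If the specification has no model, every instance of $C$ satisfies some $D_i$ at $\sharp$. Then $z_j=y_{j-i}$ witnesses $D$. If it has a model, encode a countable one in $\sharp$, satisfy all the patterns at the other $y_i$, and make $\mathit{Zone}$ true at the $y_i$ only. Any $k$ consecutive zones include $\sharp$, so $C$ holds and $D$ fails. □

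## 4. Deciding Subsumption

A model will be replaced by one with a finite description. The difficulty is that adding a witness for $P_l(x,y)$ creates new pairs, which need witnesses of their own. Section 4.1 shows that this process can be made finite if limits of edges count as witnesses. Sections 4.2 and 4.3 replace each limit by a dense family of recursively described blocks. Section 4.4 makes the predicates uniform across blocks.

### 4.1 Limit Edges

Let $M$ be a countable structure. Extend its order to $\widehat M$ by adding *cuts*:

- a *positive* cut immediately above each nonempty initial segment without a maximum;
- a *negative* cut immediately below each nonempty final segment without a minimum.

When two such segments are complementary, the positive cut comes first. In the order topology, $\widehat M$ is compact and first countable. The points of $M$ are isolated and form a dense set. Positive cuts are limits from the left only, and negative cuts from the right only.

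A *limit $l$-edge* is a point of the closure, in $\widehat M^2$, of the set of $l$-edges. Its two ends may coincide. If both ends lie in $M$, it is an $l$-edge. A *minimal $l$-edge* is a limit $l$-edge with no other limit $l$-edge inside it.

By compactness, every limit $l$-edge has a minimal one inside it, and the pairs with a limit $l$-edge inside them form a closed set. Two distinct minimal $l$-edges are strictly ordered, in the same way, at both ends.

**Lemma 4.1 (Minimal edges)** *The minimal $l$-edges form a closed set.*

*Proof.* By passing to a subsequence and by symmetry, it suffices to consider the limit $(u,v)$ of a strictly increasing sequence $(u_n,v_n)$ of minimal $l$-edges. Suppose that a limit $l$-edge $(u',v')$ is properly inside $(u,v)$. If $v'<v$, it is properly inside $(u_n,v_n)$ for large $n$, a contradiction.

Otherwise $u'>u$ and $v'=v$. Since $v$ is a positive cut, $\{(x,y):x>u,\ y\le v\}$ is a neighbourhood of $(u',v')$. It therefore contains an $l$-edge $(x,y)$, and $y<v$ because $y\in M$. The first case applies to this edge. □

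**Lemma 4.2 (Finite closure)** *Every finite nonempty $A\subseteq\widehat M$ is contained in a finite $Z\subseteq\widehat M$ with the following property. If $\xi,\eta\in Z$ and a limit $l$-edge is inside $(\xi,\eta)$, then a minimal $l$-edge with both ends in $Z$ is inside $(\xi,\eta)$.*

*Proof.* The closure of a finite set under finitely many monotone maps $f$ with $f(x)\ge x$ is well-ordered. Indeed, its elements have the form $w(a)$, where $w$ is a word in the maps, and $w(a)\le w'(a)$ whenever $w$ is a subsequence of $w'$. By Higman's lemma (1952), every infinite sequence of words over a finite alphabet has a word that is a subsequence of a later one. Hence there is no infinite descending sequence.

For each $l$, consider the two maps sending $x$ to the ends of the first minimal $l$-edge whose left end is at least $x$. This is well defined by Lemma 4.1. If there is no such edge, both maps return $\max\widehat M$. The closure of $A$ under these maps is well-ordered, and so is its topological closure $Y$.

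For every $x\in Y$, the first minimal $l$-edge $e$ starting at or after $x$, if there is one, has its ends in $Y$. For a point added by topological closure, write $x=\sup x_n$ with $x_n$ increasing in the original set. The first edges from the $x_n$ are nondecreasing and bounded by $e$. By Lemma 4.1 their limit is a minimal edge starting at or after $x$, so it is $e$.

Now work backwards within $Y$. For each $l$, send $y$ to the ends of the last minimal $l$-edge in $Y^2$ whose right end is at most $y$, or to $\min Y$ if there is none. Let $Z$ be the closure of $A$ under these maps. By the first paragraph with the order reversed, $Z$ has no infinite ascending sequence. Since $Y$ is well-ordered, $Z$ is finite.

Suppose that a limit $l$-edge is inside $(\xi,\eta)\in Z^2$. Then the first minimal $l$-edge from $\xi$ is inside this pair, and it lies in $Y^2$. Hence the last minimal $l$-edge in $Y^2$ ending at or before $\eta$ is also inside the pair, and its ends are in $Z$. □

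### 4.2 Sorts and Links

The *age* of a structure is the class of finite structures that embed in it. A countable coherent structure $M$ is *lean* if no coherent structure with the same content has an age strictly contained in that of $M$.

**Lemma 4.3 (Lean structures)** *For every coherent $M$ there is a lean structure with the same content whose age is contained in that of $M$.*

*Proof.* Start with the theory expressing coherence, the given content, and the omission of every finite structure outside the age of $M$. Go through all finite structures in turn, adding the statement that the structure is omitted whenever this is consistent. By compactness the final theory has a countable model. A coherent structure with the same content and a smaller age would also satisfy this theory. Its additional omissions would then have been added, so the model is lean. □

Let $M^*$ be the ultrapower of $M$ by a nonprincipal ultrafilter on $\mathbb N$. Taking limits along the ultrafilter gives a monotone map $\mathrm{st}:M^*\to\widehat M$. It maps the $l$-edges of $M^*$ onto the limit $l$-edges of $M$.

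For an edge $e$ of $M^*$, let $[e]$ be the substructure on the closed interval between its ends. This is an ultraproduct of coherent structures, so it is coherent and $\aleph_1$-saturated. Every countable structure whose age is contained in that of $[e]$ therefore embeds in $[e]$.

**Definition 4.4 (Sorts and links)** *A* sort *$q$ consists of a lean structure $M_q$, a* sample *edge for each kind in its content, and a set $Z_q$ of* slots *that is given by Lemma 4.2 and contains the ends of the samples. A* link *of $q$ is a triple $j=(l,\xi,\eta)$ such that $(\xi,\eta)\in Z_q^2$ is a minimal $l$-edge and at least one of its ends is a cut.*

Starting from any lean structure, construct sorts recursively. For each link $j=(l,\xi,\eta)$ of $q$, choose an $l$-edge $e$ of $M_q^*$ with $\mathrm{st}(e)=(\xi,\eta)$. Then choose a *target* sort $q_j$ and an embedding $\iota_j:M_{q_j}\to[e]$ as follows.

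1. If exactly one of $\xi,\eta$ is a cut, $j$ is *short*. The target is the one-point structure formed by the corresponding end of $e$, and $\iota_j$ is the inclusion.
2. If both are cuts and $[e]$ has the same content as $M_q$, then $j$ is a *loop*, and $q_j=q$. The embedding exists because, by leanness, $[e]$ and $M_q$ have the same age.
3. Otherwise the target is a new sort, obtained by applying Lemma 4.3 to $[e]$.

Content decreases strictly along every link that is not a loop. Hence only finitely many sorts arise.

The map $\rho_j=\mathrm{st}\circ\iota_j$ is monotone, with values in $[\xi,\eta]$. On the points of $M_{q_j}$ sufficiently near a slot $\zeta$, it is therefore constantly $\xi$, constantly $\eta$, or never either. Let $\pi_j(\zeta)$ be $\xi$, be $\eta$, or be undefined, accordingly. The values of $\pi_j$ are cuts. The preimage of $\xi$ is an initial segment of $Z_{q_j}$, and the preimage of $\eta$ is a final segment.

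**Lemma 4.5 (Transfer)** *Let $j=(l,\xi,\eta)$ be a link of $q$ that is not short, and let $\alpha,\beta$ be slots of $q_j$.*

*(a) Let $(\alpha,\beta)$ be a limit $l'$-edge. If $\pi_j$ is defined at both ends, the image is a limit $l'$-edge. Otherwise a minimal $l'$-edge in $Z_q^2$ is properly inside $(\xi,\eta)$.*

*(b) If a limit $l$-edge is inside $(\alpha,\beta)$, then $\pi_j(\alpha)=\xi$ and $\pi_j(\beta)=\eta$.*

*(c) If $j$ and $j'=(l',\xi',\eta')$ are loops of $q$, then $\pi_j(\xi')=\xi$ and $\pi_j(\eta')=\eta$.*

*Proof.* (a) Apply $\rho_j$ to an $l'$-edge sufficiently near $(\alpha,\beta)$. The result is a limit $l'$-edge inside $(\xi,\eta)$. In the first case it equals $(\pi_j(\alpha),\pi_j(\beta))$. In the second case it is properly inside, so $(\xi,\eta)$ is not a minimal $l'$-edge. Lemma 4.2 then gives the required edge.

(b) By Lemma 4.2, some minimal $l$-edge between slots is inside $(\alpha,\beta)$. The limit $l$-edge obtained from it as in (a) equals $(\xi,\eta)$, by minimality. So $\pi_j$ sends its ends to $\xi$ and $\eta$. The claim follows because the two preimages are an initial and a final segment.

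(c) The image of the sample $l$-edge under $\rho_{j'}$ is a limit $l$-edge inside $(\xi',\eta')$. Apply (b). □

### 4.3 The Unfolding

For each sort with links, label the dyadic rationals in $(0,1)$ by its links, according to the length of the binary expansion modulo the number of links. Every link labels a dense set.

The tree $T_q$ has a root of sort $q$. A node whose sort has links has one child for each dyadic *index* $r\in(0,1)$. The link of that child is the label of $r$, and its sort is the target of that link. A *subtree* is a nonempty set of nodes closed under ancestors. The *meet* of two nodes is their last common ancestor, which may be one of them.

**Definition 4.6 (Points and their order)** *A* point *is a pair $(\nu,s)$, where $\nu$ is a node of some sort $q$ and $s\in Z_q\cap M_q$. Its slot at $\nu$ is $s$. If it has slot $\zeta$ at a node with link $j$, it has slot $\pi_j(\zeta)$ at the parent, provided this is defined. The point is* visible *wherever it has a slot.*

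*Two distinct points visible at a common node are ordered by their slots at their meet. If these are equal, the slot is a cut and the points come through different children. The point with the larger index is then the larger one if the cut is positive, and the smaller one if it is negative.*

The maps $\pi_j$ are monotone. Hence, if $x<y$, the slot of $x$ is at most that of $y$ wherever both are visible.

Two families of pairs are declared *$l$-marked*:

- the pairs $((\nu,u),(\nu,v))$, where $(u,v)$ is an $l$-edge between slots;
- for each child with a short link $(l,\xi,\eta)$, the pair with slots $(\xi,\eta)$ formed by the point of the child and a point of its parent.

By Lemma 4.5(a), the slots of an $l$-marked pair form a limit $l$-edge wherever both its points are visible. Moreover, *every* child with link $(l,\xi,\eta)$ supplies an $l$-marked pair with slots $(\xi,\eta)$ at its parent. For a link that is not short, this is the sample $l$-edge of the child, by Lemma 4.5(b).

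Let $x<y$ have slots $\xi,\eta$ at their meet, whose sort is $q$. Write $r_x,r_y$ for the indices of the children through which they come, when these exist. The pair is *crossed* if both slots are positive cuts and $r_x>r_y$, or both are negative cuts and $r_x<r_y$. A crossed pair has $\xi<\eta$. The pair is *$l$-admissible* if a minimal $l$-edge in $Z_q^2$ is inside $(\xi,\eta)$, and properly so when the pair is crossed.

**Lemma 4.7 (Witnesses)** *Every $l$-admissible pair $x<y$ visible at the root has inside it an $l$-marked pair visible at the root.*

*Proof.* Let $x,y$ have slots $\xi,\eta$ at a node $\mu$, and let $(\xi',\eta')$ be a minimal $l$-edge between slots that is inside $(\xi,\eta)$. Assume either that it is properly inside, or that $\mu$ is the meet and the pair is not crossed. We first find an $l$-marked pair inside $(x,y)$ that is visible at $\mu$.

If neither $\xi'$ nor $\eta'$ is a cut, take the corresponding points of $\mu$. Otherwise take the pair $(u,v)$ supplied by a child with link $(l,\xi',\eta')$ and index $r$, and let $r_x,r_y$ refer to children of $\mu$.

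- The inequality $x\le u$ is automatic unless $\xi'=\xi$ is a cut. It then follows from $r>r_x$ for a positive cut, and from $r<r_x$ for a negative one.
- The inequality $v\le y$ is automatic unless $\eta'=\eta$ is a cut. It then follows from $r<r_y$ for a positive cut, and from $r>r_y$ for a negative one.

Under our assumption these conditions leave a nonempty open set of indices, so a suitable child exists.

Apply this at the meet, and then move towards the root. Suppose that the current witness ceases to be visible across a link $j$ with ends $\xi,\eta$. Then $\pi_j$ is undefined at a slot between those of $x$ and $y$. Since $x$ and $y$ remain visible, their slots at the parent are $\xi$ and $\eta$. Lemma 4.5(a) gives a minimal $l$-edge between slots properly inside $(\xi,\eta)$, and the construction above gives a new witness. □

**Lemma 4.8 (Realization)** *Let $B$ be a finite subtree of $T_q$, and choose a neighbourhood of each slot of $q$. There is a map $h$ into $M_q$, defined on the points of $B$ visible at the root, such that:*

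1. *$h(x)$ lies in the chosen neighbourhood of the slot of $x$;*
2. *$x<y$ implies $h(x)<h(y)$;*
3. *$l$-marked pairs are sent to $l$-edges;*
4. *if $x<y$ and $P_l(h(x),h(y))$, then $(x,y)$ is $l$-admissible.*

*Proof.* Use induction on the height of $B$, for all sorts at once. Send each point $(\text{root},s)$ to $s$, and treat the children of the root in increasing order of index.

Before each child, shrink the neighbourhoods. Give singleton neighbourhoods to the slots in $M_q$ and to all values already chosen. Give the cuts convex one-sided neighbourhoods, disjoint from these and from one another. Arrange also that, if no limit $l$-edge is inside a pair of these slots and values, then none is inside any pair taken from their neighbourhoods. This is possible because the pairs with a limit $l$-edge inside them form a closed set.

Let the child have link $j$. By induction, realize the part of $B$ rooted at this child by a map $h'$ into $M_{q_j}$. Use neighbourhoods so small that $\rho_j(h'(x))$ is the slot of $x$ at the root of $B$, whenever $x$ is visible there. The map $\iota_jh'$ satisfies conditions 2–4 in $M_q^*$. If $j$ is short, its value also forms the required edge with the point of the root. By Łoś's theorem and the definition of $\mathrm{st}$, some coordinate of the ultrapower satisfies these finitely many conditions and puts every point visible at the root in its current neighbourhood. Use that coordinate to extend $h$.

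It remains to check pairs whose meet is the root. Condition 3 has been arranged. Condition 2 holds because the neighbourhoods are disjoint and convex, and later children lie nearer the cuts.

For condition 4, let the slots be $\xi,\eta$. By coherence and the choice of neighbourhoods, a limit $l$-edge is inside $(\xi,\eta)$. Hence so is a minimal one between slots. Suppose that this is $(\xi,\eta)$ itself and that the pair is crossed. If the cuts are positive, $h(y)$ was chosen first, and $h(y)<\eta$. By minimality no limit $l$-edge is inside $(\xi,h(y))$. Then none is inside $(h(x),h(y))$, contrary to coherence. If the cuts are negative, argue in the same way with $(h(x),\eta)$. □

### 4.4 Uniform Copies

The *trace* of a downward path is the sequence of links along it, with each maximal run of loops replaced by the pair of its first and last links.

**Definition 4.9 (Type)** *The* type *of a pair of nodes consists of the traces from the root to their meet and from the meet to each node, together with the order of the two indices below the meet when both exist. The type of a pair of points adds their second components.*

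There are finitely many types. By Lemma 4.5(c), the composite of the maps $\pi$ along a run with first link $j$ and last link $j'$ is $\pi_j\circ\pi_{j'}$, even for a run of length one. Hence visibility at the root, order, marking and admissibility depend only on the type.

A *copy* of a subtree $B$ is a map $\varphi:B\to T_q$ that fixes the root and has the following property. For each $\nu$, the children of $\nu$ in $B$ are matched with children of $\varphi(\nu)$, preserving order and links. Each child is sent to its match or, if its link is a loop $j$, to any node with link $j$ reached from its match by loops. Copies preserve meets and types, and they are closed under composition.

The next lemma is a variant of the Ramsey theorems for trees of Deuber (1975) and Milliken (1979).

**Lemma 4.10 (Uniform copies)** *For every finite subtree $B$ and every number of colours there is a finite subtree $B'$ with the following property. Each colouring of the pairs of nodes of $B'$ admits a copy of $B$ in $B'$ on which the colour of a pair depends only on its type.*

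*Proof.* By König's lemma, statements of this form are equivalent to their versions for colourings of the whole tree. Both versions are used below.

(i) *Children.* Suppose that the children of a node are finitely coloured. Shrink an interval of indices once for each link, until for each link the children of some one colour are dense in it. All children can then be matched, preserving order and links, with children whose colour depends only on their link. Call this *thinning*.

(ii) *Nodes.* A *branch* consists of the root, one child $\nu$, and all descendants of $\nu$. For a finite colouring of nodes, we claim that each branch has a copy within itself on which the colour depends only on the trace from the root. Applying this to every branch and thinning at the root gives the same statement for the whole tree.

Use induction on the size of the content. If the link of $\nu$ is not a loop, apply the induction hypothesis at $\nu$. Otherwise let $\Lambda$ consist of $\nu$ and the nodes reached from it by loops. At each $\mu\in\Lambda$, apply the induction hypothesis at every child whose link is not a loop, and thin. The colours of $\mu$ and of the retained nodes reached through such children are then given by a table $s(\mu)$, indexed by traces from $\mu$.

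There are finitely many tables. By passing to a descendant once for each loop $j$, obtain $\mu_0\in\Lambda$ and tables $s_j$ with this property: every node of $\Lambda$ at or below $\mu_0$ has a descendant in $\Lambda$ with link $j$ and table $s_j$. Build the copy downwards, sending each node of $\Lambda$ with link $j$ to such a node below $\mu_0$, and using the thinning prepared there. The colour then depends only on the last link of the initial run and on the rest of the trace.

(iii) *Pairs meeting at the root.* Consider finite parts of two different branches. Colour each node of the second by the list of its colours against a sufficiently large finite part of the first, and apply (ii). Then colour each node of the first by its colours against the finitely many traces of the second, and apply (ii) again. The colours between the two copies now depend only on the two traces. Further copying preserves this. It can therefore be achieved for all pairs among finitely many branches, and also for pairs containing the root.

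Take many consecutive packets of children of the root, with one child for each link in every packet. Below the child with link $j$, place a fixed finite tree large enough to hold every branch of $B$ with that link. Apply the preceding paragraph, and colour each pair of packets by the resulting tables. Ramsey's theorem gives arbitrarily many packets on which these tables agree. Take successive branches of $B$ from successive such packets. Among pairs meeting at the root, the colour now depends only on the type.

(iv) *All pairs.* By induction on height, every finite subtree has a copy on which the colour of a pair depends only on its type and its meet. Indeed, enlarge the tree below each child as the induction hypothesis requires, apply (iii), and then apply the hypothesis below each child. Do this for a sufficiently large finite subtree. Colour each of its nodes by the table for pairs meeting there, and apply (ii). □

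### 4.5 The Decision Procedure

A structure is *automatic* if its domain is a regular language and its relations are recognized by finite automata reading their arguments in parallel. Given the automata and a first-order sentence, the truth of the sentence is decidable (Khoussainov & Nerode, 1995).

**Theorem 4.11 (Automatic model property)** *Every satisfiable specification has an automatic model.*

*Proof.* By Lemma 4.3 the specification has a lean model $M$. Construct sorts starting from $M$, and let $T$ be the tree of the initial sort. Write $T$ as the union of increasing finite subtrees $B_n$.

For each $n$, realize a sufficiently large finite subtree in $M$ by Lemma 4.8. Colour each pair of nodes by the atomic facts holding between the images of their points. The number of colours is independent of the subtree. Lemma 4.10 therefore gives a map on the points of $B_n$ visible at the root that satisfies conditions 2–4 of Lemma 4.8, and under which the atomic facts about a pair depend only on its type.

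One table from types to atomic facts occurs for infinitely many $n$. Use it to define a structure $M_T$ on all points visible at the root. Every finite substructure of $M_T$ embeds in $M$. Hence $M_T$ is linearly ordered and satisfies $\Phi$, and $P_l(x,y)$ holds whenever an $l$-edge is inside $(x,y)$. Conversely, if $P_l(x,y)$ holds, then $x<y$ and the pair is $l$-admissible. Lemma 4.7 gives an $l$-marked pair inside it, and this is an $l$-edge. So $M_T$ is coherent. The samples at the root supply the required kinds.

Finally, write a point as the sequence of binary indices on its path, with separators, followed by its second component. A finite automaton can compute links from the lengths of the indices, maintain traces, and locate and compare the first pair of different indices. It can thus compute visibility and types, so $M_T$ is automatic. □

**Theorem 4.12 (Decidability)** *Satisfiability of specifications is decidable. Consequently, so is subsumption between $\mathcal{TL}\text{-}\mathcal{ALCF}^{\nabla}$ concepts over dense unbounded linear time.*

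*Proof.* Being a model of a specification is expressed by one first-order sentence. Search in parallel for a refutation of that sentence and for an automatic structure satisfying it. By the completeness theorem and Theorem 4.11, exactly one search succeeds. Proposition 3.4 gives the second claim. □

## 5. Complexity of Subsumption

The fast-growing functions are defined, following Schmitz (2016), by

$$F_0(n)=n+1,\qquad F_{\gamma+1}(n)=F_\gamma^{\,n+1}(n),\qquad F_{\gamma+\omega^{j+1}}(n)=F_{\gamma+\omega^j(n+1)}(n),$$

where in the last equation $\gamma$ is a multiple of $\omega^{j+1}$, and by $F_{\omega^\omega}(n)=F_{\omega^{n+1}}(n)$. They are strictly increasing. Acceptance by a deterministic Turing machine working in time $F_{\omega^\omega}$ is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, and it cannot be decided in multiply recursive time.

A small specification will force every model to contain a successor chain longer than $F_{\omega^\omega}(n)$. A test $P_l(x,y)$ can only ask for an edge *somewhere* inside an interval, so two devices are needed to control where new points appear. The first bounds a set of points by an earlier finite chain, which forces a successor relation on it. The second copies a growing sequence to its left, one point at a time, by tests that have only one possible witness.

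### 5.1 A Long Computation

The procedures of Figure 2 insert points into a linear order. They are generators: at each **yield**, a procedure hands an interval, called a *cell*, to its caller and waits to be resumed. The global variable $N$ is the length of the newest *chain*. The variables $t,d_i,\sigma$ are local to a call of $G_k$, and a yield in Run is a yield of that call.

```
Procedure G_0(a,b):
   yield (a,b).

Procedure G_k(a,b), for k ≥ 1:
   N ← N+1;  t ← N;
   create a chain of new points  a < d_0 < ... < d_t < b;
   σ(d_i) ← d_{i-1}  for i = 1,...,t;
   yield (a,d_0);
   Run(t, d_{t-1}, d_t);
   yield (d_1,b).

   where Run(i,x,x'):
      for each cell (y,y') yielded by G_{k-1}(x,x') do
         if i = 1 then yield (y,y')
         else
            if y' ≠ d_i then create a new point σ(y')
                              with σ(y) < σ(y') < d_{i-1};
            Run(i-1, σ(y), σ(y')).
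```

Figure 2: Procedures that generate a long chain.

The *execution of level $m$* starts with two points $a<b$, counted as a chain of length $N=1$. It calls $G_m(a,b)$ and resumes it immediately after each yield.

By induction on $k$, each call $G_k(a,b)$ terminates if it is always resumed, creates points only strictly between $a$ and $b$, and yields cells that tile $[a,b]$ from left to right. For the induction step, downward induction on $i$ shows that the calls $\mathrm{Run}(i,\cdot,\cdot)$ tile $[d_{i-1},d_i]$ from left to right. In particular, $\sigma(y)$ is defined when it is needed. Three consequences are used below.

- Calls of the same level have disjoint interiors, and so do cells of the same level. Each is determined by its level and its right end.
- When a chain is created, there is no point strictly between $a$ and $b$. When $\sigma(y')$ is created, there is none strictly between $\sigma(y)$ and $d_{i-1}$.
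- In a call of $G_k$, the cells of level $k-1$ tile $[d_0,d_t]$. The map $\sigma$ is strictly increasing, and its domain consists of the ends of these cells in $[d_1,d_t]$.

**Lemma 5.1 (Growth)** *The last chain in the execution of level $2n+4$ has length at least $F_{\omega^\omega}(n)+2$.*

*Proof.* Suppose that the caller changes $N$ to $f(N)$ at each yield. A complete call of $G_k$ then changes $N$ to $\Gamma_k(f)(N)$, where

$$\Gamma_0(f)=f,\qquad \Gamma_k(f)(N)=f\bigl(\Gamma_{k-1}^{\,N+1}(f)(f(N+1))\bigr).$$

This is because a call of $\mathrm{Run}(i,\cdot,\cdot)$ has the effect $\Gamma_{k-1}^{\,i}(f)$. Let $f$ be monotone with $f\ge\mathrm{id}$. By induction, $\Gamma_k(f)$ is monotone and at least $f$, and for $k\ge1$

$$\Gamma_k(f)(N)\ \ge\ \Gamma_{k-1}^{\,N+1}(f)(N+1).\tag{1}$$

We claim that, if $f\ge F_\gamma$ and $\gamma<\omega^\omega$ is a multiple of $\omega^j$, then $\Gamma_{j+2}(f)\ge F_{\gamma+\omega^j}$. For $j=0$ we have $\Gamma_1(f)\ge f^3$, so (1) gives $\Gamma_2(f)(N)\ge f^{N+1}(N)$. For $j+1$, inequality (1) and $N+1$ uses of the induction hypothesis give $\Gamma_{j+3}(f)(N)\ge F_{\gamma+\omega^j(N+1)}(N)$, as required.

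Put $g=\Gamma_{n+3}^{\,n+1}(\mathrm{id})$, so that $g\ge F_0$. Repeated use of (1) gives

$$\Gamma_{2n+4}(\mathrm{id})(1)\ \ge\ \Gamma_{n+4}(\mathrm{id})(n+1)\ \ge\ \Gamma_{n+3}(g)(n+2)\ \ge\ F_{\omega^{n+1}}(n+2).$$

The last term is at least $F_{\omega^\omega}(n)+2$. □

### 5.2 Forcing the Computation

Record the execution by the following facts, where $c$ is the first point of the newest chain at the moment concerned.

- A call $G_k(a,b)$ records $\mathrm{Call}_k(a,b)$ and $\mathrm{Start}_k(b,c)$. Its return records $\mathrm{End}_k(b,c)$.
- A yield of $(y,y')$ by $G_k$ records $\mathrm{Cell}_k(y,y')$ and $\mathrm{Yield}_k(y',c)$. The resumption records $\mathrm{Res}_k(y',c)$.
- Every chain records $S$ on consecutive points and $\mathrm{Last}$ on its last point. A chain created by $G_k$ also records $\mathrm{Span}_k(d_0,d_t)$, $\mathrm{Mark}_k(d_i)$ and $S_k(d_{i-1},d_i)$.
- Defining $\sigma(y)$ in a call of $G_k$ records $V_k(\sigma(y),y)$.

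Figure 3 gives a specification $\Psi_m$. Its kinds are $\mathrm{Span}_k$, $S_k$, $V_k^0$, $V_k^1$ and $\mathrm{Call}_m$, of which only the last is required. The predicate $P$ belonging to a kind $W$ is written $\langle W\rangle$. The symbol $V_k$ abbreviates $V_k^0\vee V_k^1$, and $\mathrm{Fr}_k$ abbreviates

$$\mathrm{Call}_k(a,b)\wedge\mathrm{Span}_k(u,v)\wedge a<u<v<b\wedge S_k(u,u')\wedge S_k(v',v).$$

```
A1  Call_k(a,b) → ⟨Span_k⟩(a,b)
A2  Call_k(a,b) ∧ Span_k(u,v) ∧ a≤u<v≤b → a<u ∧ v<b
A3  Span_k(u,v) → Mark_k(u) ∧ Mark_k(v) ∧ Last(v)
A4  S_k(x,y) → Mark_k(x) ∧ Mark_k(y) ∧ S(x,y) ∧ V_k(x,y)
A5  Span_k(u,v) ∧ Mark_k(x) ∧ Mark_k(y) ∧ u≤x<y≤v → ⟨S_k⟩(x,y)
A6  Call_k(a,b) ∧ Start_k(b,c) ∧ Span_k(u,v) ∧ Mark_k(x) ∧ a<u≤x<v<b
       → Pos(u,c) ∧ Ge(x,c)
A7  Ge(x,c) ∧ S(c,c') → Pos(x,c) ∨ Ge(x,c');
    Ge(x,c) ∧ Last(c) → Pos(x,c)
A8  Pos(x,c) ∧ Pos(y,c) → x=y ∧ ¬Last(x)
A9  Pos(x,c) ∧ S(x,x') ∧ S(c,c') → Pos(x',c')

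B1  V_k(x,y) ∧ V_k(x',y') → (x<x' ↔ y<y')
B2  V_k^e(x,y) ∧ Cell_{k-1}(y,y') → ⟨V_k^{1-e}⟩(x,y')
B3  V_k^e(x,y) ∧ Cell_{k-1}(y,y') ∧ V_k^{1-e}(u,v) ∧ x≤u<v≤y' → v=y'

C1  Call_m(a,b) → S(a,b) ∧ Last(b) ∧ Start_m(b,a);
    Yield_m(y,c) → Res_m(y,c)
C2  Call_0(a,b) ∧ Start_0(b,c) → Cell_0(a,b) ∧ Yield_0(b,c)
C3  Fr_k → Cell_k(a,u) ∧ Yield_k(u,u)
C4  Fr_k ∧ Res_k(u,c) → Call_{k-1}(v',v) ∧ Start_{k-1}(v,c)
C5  Fr_k ∧ Cell_{k-1}(y,y') ∧ u≤y<y'≤u' → Cell_k(y,y')
       ∧ (Yield_{k-1}(y',c) → Yield_k(y',c))
       ∧ (Res_k(y',c) → Res_{k-1}(y',c))
C6  Cell_{k-1}(y,y') ∧ V_k(x,y) ∧ V_k(x',y') → Call_{k-1}(x,x')
       ∧ (Yield_{k-1}(y',c) → Start_{k-1}(x',c))
       ∧ (End_{k-1}(x',c) → Res_{k-1}(y',c))
C7  Fr_k ∧ End_{k-1}(v,c) → Cell_k(u',b) ∧ Yield_k(b,c)
C8  Call_k(a,b) ∧ Res_k(b,c) → End_k(b,c)          (also for k = 0)
```

Figure 3: The universally quantified axioms of $\Psi_m$, for $1\le k\le m$ and $e\in\{0,1\}$.

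**Lemma 5.2 (Intended model)** *The record of the execution of level $m$ extends to a model of $\Psi_m$.*

*Proof.* For a chain $d_0,\dots,d_{N+1}$ created directly after $c_0,\dots,c_N$, let $\mathrm{Pos}(d_i,c_j)$ hold when $i=j$, and let $\mathrm{Ge}(d_i,c_j)$ hold when $j\le i\le N$. Within each call, assign the $V_k$-edges alternately to $V_k^0$ and $V_k^1$, from left to right. Define the predicates $\langle W\rangle$ by coherence.

Axioms A1–A9 hold because chains are disjoint, each chain directly precedes at most one other, and calls of one level have disjoint interiors. Axiom B1 holds by this last fact and the monotonicity of $\sigma$.

Under the premise of B2, the points $y,y'$ are consecutive in the domain of one map $\sigma$. The only $V_k$-edges inside $(x,y')$ are then $(x,y)$ and $(\sigma(y'),y')$, and their superscripts differ. This proves B2 and B3.

A right end and a level identify a call or a cell, so each C-axiom describes actual steps of the execution:

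- C1 describes its start and the resumptions at the top level, and C2 describes the yield of $G_0$.
- C3, C4 and C7 describe the first yield, the call of Run and the last yield of $G_k$.
- C5 and C6 describe the cases $i=1$ and $i>1$ of Run.
- C8 describes a return. □

**Lemma 5.3 (Forcing)** *The points of the execution of level $m$ map into every model of $\Psi_m$ by a strictly increasing map that preserves all recorded facts.*

*Proof.* Extend the map along the execution, identifying points with their images. The required edge and C1 give the initial situation. Every step that creates no point follows from the corresponding C-axiom in the list above. Two cases remain.

(i) *A chain is created.* Let $c_0,\dots,c_N$ be the previous chain. The model satisfies $\mathrm{Call}_k(a,b)$ and $\mathrm{Start}_k(b,c_0)$. By A1–A3 there is a $\mathrm{Span}_k$-edge with $a<u<v<b$, whose ends satisfy $\mathrm{Mark}_k$, and $\mathrm{Last}(v)$ holds.

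By A6 and A7, every $\mathrm{Mark}_k$-point $x$ with $u\le x<v$ satisfies $\mathrm{Pos}(x,c_i)$ for some $i$. By A8 there are at most $N+1$ such points. List the $\mathrm{Mark}_k$-points of $[u,v]$ as $u=d_0<\dots<d_t=v$, so that $t\le N+1$.

By A5, an $S_k$-edge is inside each $(d_{i-1},d_i)$. By A4 its ends satisfy $\mathrm{Mark}_k$, so it is this pair, which therefore also satisfies $S$ and $V_k$. Now A6 and A9 give $\mathrm{Pos}(d_i,c_i)$ for $i\le\min(t,N)$. Since $\mathrm{Last}(d_t)$ holds, A8 gives $t>N$. Thus $t=N+1$.

(ii) *A point $\sigma(y')$ is created.* The model satisfies $\mathrm{Cell}_{k-1}(y,y')$, and $V_k^e(\sigma(y),y)$ for some $e$. By B2 and B3 there is a point $u$ with $V_k(u,y')$. Since $y<y'<d_i$ and $V_k(d_{i-1},d_i)$ holds, B1 gives $\sigma(y)<u<d_{i-1}$. Map $\sigma(y')$ to $u$.

In both cases the new points fall between the images of two previously adjacent points, so the map remains strictly increasing. □

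**Theorem 5.4 (Hyper-Ackermann-hardness)** *Over dense unbounded linear time, subsumption between plain concepts is $\mathbf F_{\omega^\omega}$-hard. In particular, subsumption in $\mathcal{TL}\text{-}\mathcal{ALCF}^{\nabla}$ cannot be decided in multiply recursive time.*

*Proof.* Take a deterministic one-tape machine working in time $F_{\omega^\omega}$, and an input of length $n$. Put $m=2n+4$. Extend $\Psi_m$ by the usual Horn clauses for a computation table, using binary predicates $T_s(x,y)$ that mean "square $x$ holds $s$ at time $y$". Here $s$ is a tape symbol, possibly paired with a state.

The clauses write the first row along $S$, starting from any $c$ with $\mathrm{End}_m(b,c)$. They keep end markers on the first and last squares, and they derive every other entry from three entries of the previous row. A final clause forbids the accepting state.

If the machine rejects, the model of Lemma 5.2, with the computation table on its last chain, satisfies the extended specification. If it accepts, Lemmas 5.1 and 5.3 give, in any model, a chain long enough for the clauses to derive the accepting state. There is then no model. By Proposition 3.5, acceptance reduces in elementary time to subsumption between plain concepts. □

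## 6. Related Works

The closest work is that of Artale, Bettini and Franconi (1994) on homogeneity without negation, as reported by Artale and Franconi (1998), and that of Artale and Lutz (2004) on satisfiability without homogeneity. Subsumption does not reduce to satisfiability in the usual way here, because temporal concepts cannot be negated.

Subinterval modalities have mostly been studied without variables. Over dense time they give PSPACE-complete logics (Bresolin et al., 2010), even together with several other Allen modalities (Montanari, Puppis, & Sala, 2015). The logic of proper subintervals is undecidable over discrete and finite orders (Marcinkowski & Michaliszyn, 2014). Theorem 4.12 shows that the reflexive subinterval logic over dense time stays decidable when arbitrary finite configurations of intervals may be forbidden.

Universal sentences without subinterval tests go back to Ramsey (1930). Voigt (2017) applies Ramsey's method to free predicates over the ordered reals, and Proposition 3.2 is an argument of the same kind. Elad and Shoham (2026) decide other ordered fragments with quantifier alternation by showing that they have finitely described infinite models. Theorem 4.11 follows that general strategy. The ingredients particular to the present problem are the two closures in Lemma 4.2 and the recursion through lean structures.

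Measuring each chain against an earlier one is a form of the yardstick method of Stockmeyer (1974). Hyper-Ackermannian lower bounds are best known from lossy channel systems (Chambart & Schnoebelen, 2008), where a fast-growing computation likewise provides the space for a simulation. The use of extra satisfied patterns to remove a disjunction, in Proposition 3.5, adapts a familiar device from query containment.

## 7. Conclusions

Over dense time, negated and homogeneous states can be combined with interval networks without losing decidability. The cost rises from PSPACE to beyond every multiply recursive bound, and it does so without roles, features or disjunction. The reason is that a subsumer can bound a set of time points, after which homogeneity forces a successor relation on that set.

The exact complexity is not determined. The decision procedure searches for a finite description whose size has not been bounded. Its use of Higman's lemma makes membership in $\mathbf F_{\omega^\omega}$ the natural next question.
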